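# Consistent detection of spatial patterns with changing and graph-based kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Most tests for spatially variable genes evaluate a quadratic form in standardized expression. For one fixed continuous kernel, Su et al. [1] showed that such a test detects every mean pattern exactly when the centered kernel operator is strictly positive definite. Their theorem leaves open shrinking bandwidths and kernels built from neighborhood graphs. Here we give necessary and sufficient conditions for arbitrary sequences of kernel matrices, which may be indefinite and may depend on all sampled locations. No assumption on the matrices is needed when the noise has bounded conditional fourth moments, and a bound on their diagonals extends the characterization to all finite-variance alternatives. For stationary kernels, consistency reduces to two spectral conditions: each mode must rise above the null fluctuations, and negative weights must not form an infinite *cancellation cascade*. For local graph kernels, consistency is decided by the diagonal. In particular, on sparse distance-band graphs with a continuous sampling density, the indefinite Moran kernel detects every mean pattern, whereas the positive definite conditional autoregressive kernel does so if and only if sampling is uniform.

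## 1 Main

Consider a biologist who measures the same tissue at increasing resolution. Each denser measurement comes with a new neighborhood graph or a smaller bandwidth, and hence with a new test. The biologist would like to know that any gene whose mean expression varies across the tissue will eventually be found. This is a question about a whole sequence of kernels.

Su et al. [1] unified spatial variability tests as *Q-tests*, based on $Q_n=\mathbf z^\top\mathbf K\mathbf z$ for standardized expression $\mathbf z$. Their Theorem 2 characterizes consistency when $K_{ij}=k(S_i,S_j)$ for a single bounded continuous function $k$. They note that it does not automatically cover changing bandwidths or graph kernels. Moran's $I$ and the conditional autoregressive (CAR) kernel, both central to their applications, are of these types.

Related work treats parts of the problem. Zheng [2] proved consistency for nonnegative smoothing kernels with shrinking bandwidth. Deb, Ghosal and Sen [3] studied dependence measures on geometric graphs. Chatterjee, Niu and Bhattacharya [4] showed that a statistic with a fixed number of nearest neighbors consistently estimates mean dependence under $4+\delta$ moments, and gave a calibrated, universally consistent test under $8+\delta$ moments. Liu et al. [5] proved consistency of a covariate-adjusted graph test under conditions on degrees, moments and a Rayleigh quotient. These conditions are sufficient ones. Ermakov [6] obtained necessary and sufficient conditions for detecting a given sequence of alternatives, for quadratic statistics with nonnegative, regularly decaying weights.

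Here we characterize the kernel sequences that detect every mean pattern, without assuming positivity or the existence of a limiting kernel. We first give a criterion for arbitrary matrices. We then derive explicit criteria for stationary kernels and for local graphs.

### 1.1 A common criterion for arbitrary kernel sequences

Standardization makes the test blind to constant patterns and to multiples of the identity matrix. After removing both from $\mathbf K$ and rescaling, we obtain a matrix $\mathbf A$ with zero row sums, zero trace and unit Frobenius norm (Methods). A pattern $f$, evaluated at the sampled locations, has signal $q_n(f)=\mathbf f^\top\mathbf A\mathbf f$.

For noise with bounded conditional fourth moments, the test detects every square-integrable pattern if and only if
$$
\frac{q_n(f)}{1+\|\mathbf A\mathbf f\|}\xrightarrow{p}+\infty
\qquad\text{and}\qquad
\sum_iA_{ii}\,v(S_i)=o_p(q_n(f))
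$$
for every pattern $f$ and every bounded function $v$ (Theorem 1). The first condition separates signal from noise. The second prevents spatial changes in variance from offsetting the signal through the diagonal. Under a bound on the diagonal, one further condition gives an exact criterion for all finite-variance alternatives. Fixed bounded kernels satisfy this bound. We recover the theorem of Su et al. without continuity or compactness (Corollary 1).

### 1.2 Cancellation cascades explain the failures of stationary kernels

Let $\lambda_n(m)$ be the Fourier weights of a stationary kernel on a periodic domain, and let $\Lambda_n^2=\sum_{m\ne0}\lambda_n(m)^2$. Sampling may be nonuniform. We assume that no single pair of locations can dominate the null variance. The test is then consistent against all mean alternatives with a finite fourth moment if and only if two conditions hold (Theorem 2):

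1. $n\lambda_n(m)/\Lambda_n\to+\infty$ for every mode $m\ne0$.
2. There are no sample sizes $n_1<n_2<\cdots$ and modes $m_1,m_2,\ldots$ such that $\lambda_{n_j}(m_j)<0$ and $\lambda_{n_j}(m_i)/\lambda_{n_j}(m_j)\to0$ as $j\to\infty$ for each fixed $i$.

We call the configuration excluded by the second condition a cancellation cascade. Under the first condition each of its modes is eventually detected on its own. Their superposition can still be missed infinitely often, because each new negative weight overwhelms the earlier modes. Negative weights that form no cascade do not affect consistency, even if they are as large as the positive weights at every sample size.

We use this criterion to classify all bounded, compactly supported radial kernels with shrinking bandwidth, with exact thresholds under both two and four moments (Corollary 2). We also show that the reference to an infinite sequence of modes cannot be avoided, because the consistent kernel sequences do not form a Borel set (Corollary 3).

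### 1.3 Kernel diagonals decide consistency on local graphs

A fixed pattern is nearly constant across most edges of a fine graph. For kernels that aggregate nearby observations, the test is therefore consistent exactly when the diagonal is asymptotically uncorrelated with location (Theorem 3). Only a finite variance is required.

Moran's $I$ has a zero diagonal. On $k$-nearest-neighbor graphs it is consistent if and only if $k/n\to0$. On distance-band graphs of radius $h_n$ in dimension $d$, with bounded sampling density, it is consistent if and only if $h_n\to0$ and $n^2h_n^d\to\infty$ (Corollary 4).

The CAR diagonal is a weighted sum of return probabilities of a random walk, which depend on the local density of points. On distance-band graphs with $nh_n^d\to\tau\in(0,\infty)$, every continuous nonuniform sampling density on the cube makes CAR inconsistent. In fact, every mean pattern can be hidden by Gaussian noise with a suitable continuous variance profile. The power of CAR then tends to zero, while that of Moran's $I$ on the same graph tends to one. Deleting the diagonal restores consistency, as does using a mutual nearest-neighbor graph (Theorem 4).

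### 1.4 Discussion

Once the kernel changes with the sample, positive definiteness is neither necessary nor sufficient for consistency. This does not conflict with the finite-sample cancellation described by Su et al., which concerns patterns that may vary at the scale of the graph. It does suggest checking the diagonal of a graph kernel as well as its spectrum.

Our results concern upper-tail tests, independent sampling and fixed alternatives. They do not rank consistent tests by finite-sample power, and the noise needed to hide a pattern from CAR may be large. One case remains open. If the diagonal bound (P) of Theorem 1 fails and the noise has unbounded conditional fourth moments, our first two conditions remain necessary, but we have no exact criterion.

## 2 Methods

### 2.1 Sampling model and alternatives

The pairs $(S_i,X_i)$ are i.i.d., and the location distribution $P$ is fixed. A *pattern* is a nonzero $f\in L^2(P)$ with mean zero. A *mean alternative* is a law with $\mathbb EX^2<\infty$ for which $f=\mathbb E[X\mid S]-\mathbb EX$ is a pattern. The test is shift invariant, so we take $\mathbb EX=0$ and write
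$$
\epsilon=X-f(S),\qquad w(s)=\mathbb E[X^2\mid S=s].
$$
We use three classes of alternatives:

- $\mathcal A_2$ contains all mean alternatives, as in [1].
- $\mathcal A_4$ contains those with $\mathbb EX^4<\infty$.
- $\mathcal A_b$ contains those for which $\mathbb E[\epsilon^4\mid S]$ is bounded.

A test is *consistent on* a class if its power tends to one at each member. A *mark* is a real variable $Y$ observed as i.i.d. pairs $(S_i,Y_i)$. For a function $g$, we write $\mathbf g=(g(S_i))_{i\le n}$ and $\mathbf D_g=\operatorname{diag}(\mathbf g)$. The variables $\xi_i$ are independent standard normals, independent of the locations. "Conditional" means conditional on all locations.

### 2.2 Kernel standardization and null calibration

Let $\mathbf K=\mathbf K_n$ be any symmetric matrix that is a measurable function of the locations. With $\mathbf H=\mathbf I-\mathbf 1\mathbf 1^\top/n$, define
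$$
\mathbf B=\mathbf{HKH}-\frac{\operatorname{tr}(\mathbf{HKH})}{n-1}\mathbf H,
\qquad
\mathbf A=\mathbf B/\|\mathbf B\|_F .
$$
If $\hat\sigma^2$ is the sample variance, then $Q_n=\operatorname{tr}(\mathbf{HKH})+\mathbf x^\top\mathbf B\mathbf x/\hat\sigma^2$. Writing the cutoff as $\operatorname{tr}(\mathbf{HKH})+t_n\|\mathbf B\|_F$, the test rejects when
$$
\mathbf x^\top\mathbf A\mathbf x>t_n\hat\sigma^2. \tag{1}
$$
If $\mathbf B=\mathbf 0$, the statistic is constant. We then put $\mathbf A=\mathbf 0$ and $t_n=0$, so the test does not reject. Throughout, we assume the following.

**(C)** The cutoff $t_n$ is a function of the locations and $t_n=O_p(1)$. For some $\gamma>0$, with probability tending to one, i.i.d. Gaussian data are accepted with conditional probability at least $\gamma$.

The Gaussian null variance of $Q_n$ is $2\frac{n-1}{n+1}\|\mathbf B\|_F^2$ [1]. By Chebyshev's inequality, exact Gaussian null quantiles satisfy (C). By (G1) below, so do the quantiles of any approximation matching the null mean and variance, provided they are not below the mean.

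Let $\mathbf K^\circ$ be $\mathbf K$ with its diagonal deleted. Put $\mathbf r=\mathbf K^\circ\mathbf 1$, $\bar K=\operatorname{tr}(\mathbf K)/n$ and $\kappa=\sum_ir_i/\{n(n-1)\}$. Computing the trace gives
$$
\mathbf B=\mathbf H\{\mathbf K-(\bar K-\kappa)\mathbf I\}\mathbf H. \tag{2}
$$
The map $\mathbf K\mapsto\mathbf B$ is an orthogonal projection, so $\|\mathbf B\|_F\le\|\mathbf K\|_F$. The matrix $\mathbf A$ is unchanged if we multiply $\mathbf K$ by a positive number or add $a\mathbf I+\mathbf b\mathbf 1^\top+\mathbf 1\mathbf b^\top$.

### 2.3 Published results and earlier ideas used in the proofs

Let $Z$ be a polynomial of degree at most two in Gaussian variables, with standard deviation $s$. There are universal constants $c_0,C_0>0$ such that

**(G1)** $\Pr(Z\le\mathbb EZ-c_0s)\ge c_0$;

**(G2)** if $s>0$, then $\Pr(|Z-t|\le\eta s)\le C_0\sqrt\eta$ for all $t$ and all $\eta>0$.

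Statement (G2) is the Carbery–Wright inequality [7]. For (G1), hypercontractivity gives $\|Z-\mathbb EZ\|_4\le3s$ [8]. Hölder's inequality then gives $\mathbb E(Z-\mathbb EZ)^-\ge s/18$, and the Paley–Zygmund inequality applies.

For i.i.d. $Z_i$ and symmetric $F$, Hoeffding's variance formula [9] implies
$$
\operatorname{Var}\sum_{i\ne j}F(Z_i,Z_j)\le4n^3\,\mathbb E\{\mathbb E[F(Z_1,Z_2)\mid Z_1]^2\}+2n^2\,\mathbb EF(Z_1,Z_2)^2. \tag{3}
$$

Several ideas come from elsewhere. The cascade construction is a gliding-hump argument, and the question it answers is akin to total regularity in summability theory [10]. The approximation argument for local kernels follows Stone [11]. The interaction between matrix diagonals and unequal variances, and its removal by zero-diagonal matrices, are known from the estimation of spatial autoregressions [12, 13]. Our local Poisson limit follows Penrose and Yukich [14]. Analytic dependence of Poisson expectations on the intensity was studied by Molchanov and Zuyev [15].

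## Supplementary Note 1: Consistency of Q-tests with arbitrary kernel matrices

### 1.1 Necessary and sufficient conditions

Each of the following conditions is required for every pattern $f$.

- **(S)** $q_n(f)/(1+\|\mathbf A\mathbf f\|)\to+\infty$ in probability.
- **(D)** $\sum_iA_{ii}v(S_i)=o_p(q_n(f))$ for every bounded measurable $v$.
- **(H)** $\|\mathbf D_\sigma\mathbf A\mathbf f\|+\|\mathbf D_\sigma\mathbf A\mathbf D_\sigma\|_F=o_p(q_n(f))$ for every $\sigma\in L^2(P)$.
- **(P)** $\sum_i|A_{ii}|g(S_i)=O_p(1+|q_n(f)|)$ for every nonnegative $g\in L^1(P)$.

**Theorem 1 (Consistency for arbitrary kernel sequences).**

*(a) For any sequence $\mathbf K_n$, the test is consistent on $\mathcal A_b$ if and only if (S) and (D) hold.*

*(b) For any sequence satisfying (P), the test is consistent on $\mathcal A_2$ if and only if (S), (D) and (H) hold.*

*In both cases, an inconsistent test fails at an alternative with conditionally Gaussian noise.*

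*Proof.* Write $q=q_n(f)$ and $\sigma^2(s)=\mathbb E[\epsilon^2\mid S=s]$. The right side of (1) is $O_p(1)$ under every alternative. We have
$$
\mathbf x^\top\mathbf A\mathbf x=q+\sum_iA_{ii}\epsilon_i^2+Z,
\qquad
Z=2\boldsymbol\epsilon^\top\mathbf A\mathbf f+\sum_{i\ne j}A_{ij}\epsilon_i\epsilon_j. \tag{4}
$$
The conditional second moment of $Z$ is at most
$$
4\|\mathbf D_\sigma\mathbf A\mathbf f\|^2+2\|\mathbf D_\sigma\mathbf A\mathbf D_\sigma\|_F^2. \tag{5}
$$
For Gaussian noise, (5) is exactly the conditional variance of $\mathbf x^\top\mathbf A\mathbf x$.

*Sufficiency in (a).* Here $\sigma$ is bounded, so (S) and (5) give $Z=o_p(q)$. The diagonal sum in (4) has conditional mean $o_p(q)$ by (D). Its conditional variance is bounded because $\sum_iA_{ii}^2\le1$. Hence $\mathbf x^\top\mathbf A\mathbf x=q(1+o_p(1))\to\infty$.

*Sufficiency in (b).* We first show that (S), (D) and (P) imply
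$$
\sum_iA_{ii}V_i=o_p(q)\quad\text{for every nonnegative integrable mark }V. \tag{6}
$$
Choose a nondecreasing function $\phi\ge1$ tending to infinity with $\mathbb E[V\phi(V)]<\infty$, and put $g=\mathbb E[V\phi(V)\mid S]$. For fixed $L$, the bounded mark $V\mathbb 1\{V\le L\}$ contributes $o_p(q)$, as in part (a). The remainder has conditional mean absolute value at most $\phi(L)^{-1}\sum_i|A_{ii}|g(S_i)$. By (P), letting $n\to\infty$ and then $L\to\infty$ proves (6). Now take $V=\epsilon^2$, and use (H) to bound $Z$.

*Necessity of $q\to\infty$.* Normalize $\|f\|_2=1$ and suppose $q$ does not tend to $+\infty$ in probability. A consistent test has $\Pr(\mathbf B=\mathbf 0)\to0$. By (C), there are then $M,\eta>0$ such that, along a subsequence, the following event has probability at least $\eta$:
$$
\|\mathbf A\|_F=1,\qquad q\le M,\qquad |t_n|\le M,\qquad \text{conditional null acceptance}\ge\gamma .
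$$
Fix $\delta>0$. The sample variance of $\boldsymbol\xi$ tends to one. So on this event, $\boldsymbol\xi^\top\mathbf A\boldsymbol\xi\le t_n+M\delta^2$ with conditional probability at least $\gamma-o(1)$. This quadratic form has variance two. By (G2), for small $\delta$ and large $n$,
$$
\boldsymbol\xi^\top\mathbf A\boldsymbol\xi\le t_n-3M\delta^2
$$
with conditional probability at least $\gamma/2$. By the symmetry $\boldsymbol\xi\mapsto-\boldsymbol\xi$, we may also require $\mathbf f^\top\mathbf A\boldsymbol\xi\le0$ and retain probability $\gamma/4$.

For the alternative $X=\delta f(S)+\xi$, these inequalities give $\mathbf x^\top\mathbf A\mathbf x\le t_n-2M\delta^2$. This is at most $t_n\hat\sigma^2$ when $|\hat\sigma^2-1|\le2\delta^2$, an event whose probability tends to one. The acceptance probability is therefore at least $\eta\gamma/4-o(1)$ along the subsequence, contradicting consistency.

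*Necessity of (D).* Suppose (D) fails for $f$ and $v$. Since $\operatorname{tr}\mathbf A=0$, we may replace $v$ by $\|v\|_\infty\pm v$. We may thus assume that $v\ge0$ and that, along a subsequence, $\sum_iA_{ii}v(S_i)\le-\eta q$ with probability at least $\eta$. Add Gaussian noise of variance $2v/\eta$ to $f$. On this event the conditional mean of $\mathbf x^\top\mathbf A\mathbf x$ is at most $-q$. By (G1), the statistic is at most $-q$ with probability at least $c_0\eta$. Since $q\to\infty$, the test is inconsistent.

*Necessity of (S) and (H).* Suppose that $\sigma$ satisfies $\sum_iA_{ii}\sigma^2(S_i)=o_p(q)$ but violates (H). Along a subsequence, the left side of (H) exceeds $\eta q$ with probability at least $\eta$. Use the noise $L\sigma(S)\xi$ with $L=\max\{1,3/(c_0\eta)\}$. With probability at least $\eta-o(1)$, the conditional mean is at most $2q$ and, by (5), the conditional standard deviation is at least $L\eta q$. Again (G1) makes the statistic at most $-q$ with nonvanishing probability, contradicting consistency.

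This argument applies to $\sigma=1$ because $\operatorname{tr}\mathbf A=0$, and so completes the proof of (S). Under (P), it applies to every $\sigma\in L^2(P)$ by (6), which proves (H). ∎

### 1.2 Matrices generated by kernel functions

Suppose $K_{ij}=k_n(S_i,S_j)$ for a bounded symmetric function $k_n$. Centering $k_n$ does not change $\mathbf B$, so we assume $\int k_n(s,s')\,dP(s')=0$ for all $s$. Let $\mathcal T_n$ be its integral operator, and put $\mathcal Q_n(f)=\langle f,\mathcal T_nf\rangle$ and $\ell_n=\|k_n\|_{L^2(P\otimes P)}$. For a mean alternative, put $u=1+w$ and
$$
\Gamma_n^2=\iint k_n(s,s')^2u(s)u(s')\,dP(s)\,dP(s'),
\qquad
\Theta_n^2=\int u\,(\mathcal T_nf)^2\,dP .
$$

**Lemma 1 (Expansion of the quadratic form).** *Assume $\ell_n>0$ and*
$$
\sup_s\int k_n(s,\cdot)^2dP=O(\ell_n^2),\qquad
\sup_{s,s'}|k_n(s,s)-k_n(s',s')|=O(\ell_n),\qquad
\|k_n\|_\infty=o(n\ell_n). \tag{7}
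$$
*Then $\|\mathbf B\|_F/(n\ell_n)\to1$ in probability, $\max_{i,j}|B_{ij}-K^\circ_{ij}|=O_p(\ell_n)$, and (P) holds. Under every mean alternative,*
$$
\mathbf x^\top\mathbf B\mathbf x=n(n-1)\mathcal Q_n(f)+O_p(n\Gamma_n+n^{3/2}\Theta_n). \tag{8}
$$

*Proof.* Centering gives $\mathbb E\|\mathbf r\|^2=n(n-1)\ell_n^2$. Thus $\|\mathbf r\|=O_p(n\ell_n)$ and $\kappa=O_p(\ell_n)$. By (2), $\mathbf B=\mathbf H\mathbf K^\circ\mathbf H+\mathbf{HEH}$, where $\mathbf E$ is diagonal with operator norm $O_p(\ell_n)$. The matrix $\mathbf H\mathbf K^\circ\mathbf H-\mathbf K^\circ$ has entries bounded by $3\|\mathbf r\|/n$ and Frobenius norm at most $3\|\mathbf r\|/\sqrt n$. This proves the entrywise bound and shows that $\|\mathbf B-\mathbf K^\circ\|_F=O_p(\sqrt n\,\ell_n)$.

The variable $\|\mathbf K^\circ\|_F^2$ has mean $n(n-1)\ell_n^2$. By (3) and (7), its variance is $O(n^3\ell_n^4+n^2\|k_n\|_\infty^2\ell_n^2)=o(n^4\ell_n^4)$. This gives the limit for $\|\mathbf B\|_F$. It follows that $\max_i|A_{ii}|=O_p(1/n)$, which implies (P).

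For $c\in\{-1,0,1\}$, apply (3) to $k_n(s,s')(x-c)(x'-c)$. We obtain
$$
(\mathbf x-c\mathbf 1)^\top\mathbf K^\circ(\mathbf x-c\mathbf 1)-n(n-1)\mathcal Q_n(f)=O_p(n\Gamma_n+n^{3/2}\Theta_n).
$$
The left side is a quadratic polynomial in $c$, so the same bound holds at $c=\bar x=O_p(1)$. Finally, $\mathbf x^\top\mathbf{HEH}\mathbf x=O_p(n\ell_n)$ and $\ell_n\le\Gamma_n$. ∎

**Corollary 1 (Fixed kernels).** *Let $k$ be a bounded measurable symmetric kernel on any probability space, with centered operator $\mathcal T\ne0$. The test is consistent on $\mathcal A_2$ if and only if $\langle f,\mathcal Tf\rangle>0$ for every pattern $f$.*

*Proof.* Lemma 1 applies with constant $\ell_n$, $\Gamma_n$ and $\Theta_n$, and (8) gives sufficiency. If strict positivity fails, some pattern has $\langle f,\mathcal Tf\rangle<0$ or $\mathcal Tf=0$. Applying (8) to $X=f(S)$ gives $q_n(f)\to-\infty$ or $q_n(f)=O_p(1)$, respectively. In either case (S) fails. ∎

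**Remark.** Su et al. take a continuous kernel on a compact domain and a cutoff with $c_{n,\alpha}/n\to c_\alpha\in(0,\infty)$. If $\mathcal T=0$, then $Q_n=0$ and their test never rejects. Otherwise their cutoff satisfies (C), so Corollary 1 contains their theorem.

To see this, note that $t_n$ converges by Lemma 1. The spectrum of $\mathbf K^\circ/n$ converges in $\ell^2$, up to rearrangement, to the spectrum $(\lambda_j)$ of $\mathcal T$ [16, Theorem 3.1]. Since $\|\mathbf B-\mathbf K^\circ\|_F=o_p(n)$, the conditional null law of $Q_n/n$ converges to that of $\int k(s,s)\,dP+\sum_j\lambda_j(\xi_j^2-1)$, with $k$ centered. This variable is unbounded below if some $\lambda_j<0$. Otherwise it equals $\sum_j\lambda_j\xi_j^2$ by Mercer's theorem. In both cases it falls below $c_\alpha$ with positive probability.

## Supplementary Note 2: Spectral analysis of stationary kernel sequences

### 2.1 Cancellation cascades

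Let $P$ have a density $p$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ that is bounded above and away from zero. Let $K_{ij}=\psi_n(S_i-S_j)$, where $\psi_n$ is real, even and bounded. Subtracting a constant, we assume $\int\psi_n=0$. For $m\in\mathbb Z^d\setminus\{0\}$, put
$$
\lambda_n(m)=\int\psi_n(s)e^{-2\pi\mathrm i\,m\cdot s}\,ds,
\qquad
\Lambda_n^2=\sum_m\lambda_n(m)^2 .
$$
We assume

**(V)** $\Lambda_n>0$ and $\|\psi_n\|_\infty=o(n\Lambda_n)$.

Some assumption of this kind is needed for a spectral criterion. Values of $\psi_n$ on a set of measure $o(n^{-2})$ go unobserved with probability tending to one, yet they can dominate its spectrum.

**Definition (Cancellation cascade).** A cancellation cascade consists of integers $n_1<n_2<\cdots$ and nonzero modes $m_1,m_2,\ldots$ such that $\lambda_{n_j}(m_j)<0$ for all $j$ and
$$
\lim_{j\to\infty}\frac{\lambda_{n_j}(m_i)}{\lambda_{n_j}(m_j)}=0\quad\text{for every }i.
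$$

**Theorem 2 (Spectral conditions for changing kernels).** *Under (V), the test is consistent on $\mathcal A_4$ if and only if*

*(i) $n\lambda_n(m)/\Lambda_n\to+\infty$ for every $m\ne0$, and*

*(ii) there is no cancellation cascade.*

*If (i) holds and (ii) fails, some bounded pattern has power tending to zero along a subsequence, for every noise law with a finite fourth moment. If $\sum_m|\lambda_n(m)|=O(\Lambda_n)$, the same two conditions characterize consistency on $\mathcal A_2$.*

*Proof.* Let $b_n=\psi_n*p$, so that $\|b_n\|_\infty\le\|p\|_2\Lambda_n$. The centered kernel is
$$
k_n(s,s')=\psi_n(s-s')-b_n(s)-b_n(s')+\int b_n\,dP .
$$
Under Lebesgue measure, its first term is orthogonal to the others. The bounds on $p$ therefore give $\ell_n\asymp\Lambda_n$, and (7) holds.

For a pattern $f$, let $\theta_m$ be the Fourier coefficients of $fp$. Then $\theta_0=0$ and $\mathcal Q_n(f)=\sum_m\lambda_n(m)|\theta_m|^2$. Moreover, $\mathcal T_nf$ equals $\psi_n*(fp)$ minus its $P$-mean. Using positive and negative parts of the weights, define
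$$
a_n^\pm=\frac n{\Lambda_n}\sum_m\lambda_n(m)^\pm|\theta_m|^2 .
$$
On $\mathcal A_4$ we have $u\in L^2(P)$, so (7) and Cauchy–Schwarz give $\Gamma_n=O(\Lambda_n)$. The Hausdorff–Young and Hölder inequalities give
$$
\|\psi_n*(fp)\|_4^2\le\|\lambda_n\theta\|_{\ell^{4/3}}^2\le\Lambda_n\sum_m|\lambda_n(m)||\theta_m|^2 .
$$
Since $\Theta_n^2\le\|u\|_2\|\mathcal T_nf\|_4^2$, equation (8) becomes
$$
\frac{\mathbf x^\top\mathbf B\mathbf x}{n\Lambda_n}
=\Big(1-\frac1n\Big)(a_n^+-a_n^-)+O_p\Big(1+\sqrt{a_n^++a_n^-}\Big). \tag{9}
$$
The cutoff is $O_p(1)$ on this scale.

If $\sum_m|\lambda_n(m)|=O(\Lambda_n)$, then $k_n=O(\Lambda_n)$ almost everywhere and $\|\mathcal T_nf\|_\infty^2=O(\Lambda_n\sum_m|\lambda_n(m)||\theta_m|^2)$. In that case $u\in L^1(P)$ is enough, and (9) holds on $\mathcal A_2$.

*Sufficiency.* Some $\theta_m$ is nonzero, so (i) gives $a_n^+\to\infty$. By (9), it suffices to show that $a_n^-=o(a_n^+)$. Suppose instead that $a_{n_j}^-\ge\eta a_{n_j}^+>0$ along a subsequence. Each fixed mode eventually has positive weight, so dominated convergence gives
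$$
\delta_n:=\sum_{m:\lambda_n(m)<0}|\theta_m|^2\longrightarrow0 .
$$
Some term of a weighted average is at least as large as the average. Hence there is a mode $m_j$ with $\theta_{m_j}\ne0$ and
$$
-\frac{n_j\lambda_{n_j}(m_j)}{\Lambda_{n_j}}\ge\frac{a^-_{n_j}}{\delta_{n_j}}\ge\frac{\eta\,a^+_{n_j}}{\delta_{n_j}} .
$$
For fixed $i$ and large $j$, we also have $0<n_j\lambda_{n_j}(m_i)/\Lambda_{n_j}\le a^+_{n_j}/|\theta_{m_i}|^2$. Therefore
$$
\left|\frac{\lambda_{n_j}(m_i)}{\lambda_{n_j}(m_j)}\right|\le\frac{\delta_{n_j}}{\eta|\theta_{m_i}|^2}\longrightarrow0 .
$$
This is a cascade, contradicting (ii).

*Necessity of (i).* Take $f(s)=\sqrt2\cos(2\pi m\cdot s)/p(s)$. The proof that $q_n(f)\to\infty$ is necessary in Theorem 1 uses only a multiple of $f$ plus standard Gaussian noise. That alternative lies in $\mathcal A_4$, so the conclusion applies here. Put $a_n=n\lambda_n(m)/\Lambda_n$. For $X=f(S)$, the right side of (9) is $(1-1/n)a_n+O_p(1+\sqrt{|a_n|})$. It is bounded above in probability along any subsequence on which $a_n$ is bounded above. Hence $a_n\to+\infty$.

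*Necessity of (ii).* Suppose (i) holds and a cascade exists. By (i), $|m_j|\to\infty$. We pass to a subsequence on which $|m_j|$ is strictly increasing and
$$
|\lambda_{n_j}(m_i)|\le4^{-j}|\lambda_{n_j}(m_j)|\qquad\text{for all }i\ne j .
$$
This can be done inductively. When a new pair is chosen, the bounds on earlier modes at the new sample size follow from the cascade property. The bounds on the new mode at earlier sample sizes follow because $\lambda_n(m)\to0$ as $|m|\to\infty$ for each fixed $n$.

Define the bounded pattern
$$
f(s)=\frac{\sqrt2}{p(s)}\sum_{i\ge1}2^{-i}\cos(2\pi m_i\cdot s).
$$
Then $\mathcal Q_{n_j}(f)=\sum_i4^{-i}\lambda_{n_j}(m_i)$. Its $j$th term equals $-4^{-j}|\lambda_{n_j}(m_j)|$, and the absolute values of the other terms sum to at most one third of that magnitude. Thus $a^-_{n_j}\ge3a^+_{n_j}\to\infty$. By (9), the statistic tends to $-\infty$ along $n_j$, and the power tends to zero. ∎

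### 2.2 Radial kernels with shrinking bandwidth

Let $\psi$ be a bounded, compactly supported radial function on $\mathbb R^d$ that is not almost everywhere zero. Its Fourier transform is a power series in $|\omega|^2$. Thus $\hat\psi(\omega)\sim c|\omega|^{2\nu}$ as $\omega\to0$, for some $c\ne0$ and integer $\nu\ge0$. Let $h=h_n\to0$ and $K_{ij}=\psi((S_i-S_j)/h)$, with differences taken in $[-1/2,1/2)^d$.

**Corollary 2 (Exact bandwidth conditions).** *The following conditions are necessary and sufficient.*

| Kernel profile | Consistent on $\mathcal A_4$ | Consistent on $\mathcal A_2$ |
|---|---|---|
| $\int\psi>0$, with any signs of $\hat\psi$ | $n^2h^d\to\infty$ | $n^2h^d\to\infty$ |
| $\int\psi=0$ and $\hat\psi\ge0$ | $nh^{2\nu+d/2}\to\infty$ | $\liminf nh^{2\nu+d}>0$ |
| All other profiles | Never | Never |

*Proof.* If $n^2h^d$ is bounded along a subsequence, the probability that no pair interacts is at least $\prod_{i<n}(1-Cih^d)$, which stays away from zero. On that event $\mathbf B=\mathbf 0$. We may therefore assume $n^2h^d\to\infty$. Then $\lambda_n(m)=h^d\hat\psi(hm)$, $\Lambda_n\asymp h^{d/2}$, and (V) holds.

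Condition (i) says that $c>0$ and $nh^{2\nu+d/2}\to\infty$. There is no cascade if $\hat\psi\ge0$. There is also none if $\hat\psi(0)>0$, because $\hat\psi$ is bounded and $\hat\psi(hm)\to\hat\psi(0)$. If $\hat\psi(0)=0$ and $\hat\psi(\omega_0)<0$, modes with $h_nm_n\to\omega_0$ form a cascade. This proves the $\mathcal A_4$ column and the last row. Sufficiency on $\mathcal A_2$ in the first row follows from Theorem 3 and Lemma 2 below, whose proofs do not use this note. It remains to treat $\mathcal A_2$ in the second row.

*Sufficiency.* The kernels $k_n$ are uniformly bounded and tend to zero off the diagonal, so $\Gamma_n\to0$. The operator $\mathcal T_n$ is positive semidefinite. Put $g=\min(u,L)\,\mathcal T_nf$ and $J=\langle g,\mathcal T_nf\rangle$. Two applications of Cauchy–Schwarz give
$$
J^2\le\mathcal Q_n(g)\mathcal Q_n(f)\le\Gamma_nJ\,\mathcal Q_n(f).
$$
Letting $L\to\infty$ yields $\Theta_n^2\le\Gamma_n\mathcal Q_n(f)$. If $\liminf nh^{2\nu+d}>0$, then $\liminf n\mathcal Q_n(f)>0$. The error in (8) and the cutoff are then both $o_p(n^2\mathcal Q_n(f))$.

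*Necessity.* We may assume (i). Suppose $nh^{2\nu+d}\to0$ along a subsequence. We show that (H) fails, which suffices because Lemma 1 gives (P). For $f(s)=\cos(2\pi m\cdot s)/p(s)$, equation (9) gives $\mathbf f^\top\mathbf B\mathbf f=O_p(n^2h^{2\nu+d})$.

Since $\psi$ is bounded and $\hat\psi\ge0$, the function $\hat\psi$ is integrable. Hence $\psi$ agrees almost everywhere with a continuous function that is positive at zero, and $\psi\ge c_1>0$ almost everywhere on some ball of radius $\delta$ about zero.

Let $E_n$ be a cube of volume $v_n=\max\{n^{-1},(n^2h^d)^{-1}\}$. Split it into $N\le C\max(1,v_n/h^d)\le C(nv_n)^2$ cells of diameter at most $\delta h$. With probability bounded away from zero, $E_n$ contains at least $\max(2,c_2nv_n)$ sample points. Among $j$ i.i.d. points in $N$ cells, two share a cell with probability at least $1-e^{-j(j-1)/(2N)}$. So, with probability bounded away from zero, two points $S_a,S_b\in E_n$ have $K_{ab}\ge c_1$. Since $\|b_n\|_\infty$ and $\ell_n$ tend to zero, Lemma 1 gives $B_{ab}\ge c_1-o_p(1)$.

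Along the subsequence, $v_nn^2h^{2\nu+d}=\max(nh^{2\nu+d},h^{2\nu})\to0$. Choose $n_j$ so that this quantity is at most $4^{-j}$, and put
$$
\sigma^2=\sum_j2^{-j}v_{n_j}^{-1}\mathbb 1_{E_{n_j}}\in L^1(P).
$$
At $n=n_j$, with probability bounded away from zero,
$$
\|\mathbf D_\sigma\mathbf B\mathbf D_\sigma\|_F\ge\tfrac12c_12^{-j}v_n^{-1}\ge\tfrac12c_12^{j}n^2h^{2\nu+d}.
$$
This violates (H). ∎

### 2.3 The cascade condition has no Borel replacement

A criterion built from countably many limits and inequalities involving the Fourier weights defines a Borel set of kernel sequences. No such criterion is exact.

**Corollary 3 (No Borel characterization).** *For uniform sampling on $\mathbb T$, the sequences $(\psi_n)\in C(\mathbb T)^{\mathbb N}$ of even functions that are consistent on $\mathcal A_2$ do not form a Borel set. The same holds for $\mathcal A_4$.*

*Proof.* A tree is a set of finite sequences of natural numbers that is closed under taking initial segments. The trees with an infinite branch do not form a Borel set [17, Theorem 27.1]. Enumerate all finite sequences as $e_1,e_2,\ldots$. Given a tree $\mathsf T$, define for $m\ge1$
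$$
\lambda_n(\pm m)=
\begin{cases}
-1,& e_n\in\mathsf T\text{ and }m=n,\\
n^{-1/2}2^{-m},& e_n\in\mathsf T\text{ and }e_m\text{ is a proper initial segment of }e_n,\\
2^{-m},&\text{otherwise.}
\end{cases}
$$
Each $\psi_n$ depends only on whether $e_n\in\mathsf T$, so the map $\mathsf T\mapsto(\psi_n)$ is continuous. We have $\sum_m|\lambda_n(m)|\le4$ and $\Lambda_n\ge1/2$, and both (V) and (i) hold. By Theorem 2, consistency on either class is equivalent to the absence of a cascade.

An infinite branch contains a chain $e_{n_1},e_{n_2},\ldots$ with increasing indices, and $m_j=n_j$ is then a cascade. Conversely, a cascade must have $|m_j|=n_j$ and $e_{n_j}\in\mathsf T$. The condition $\lambda_{n_j}(m_i)\to0$ forces $e_{n_i}$ to be an initial segment of $e_{n_j}$ for all large $j$. We can then extract an infinite branch. Thus the test is consistent exactly when $\mathsf T$ has no infinite branch. ∎

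## Supplementary Note 3: Local kernels, Moran's $I$ and CAR

### 3.1 Consistency conditions for local kernels

Let the spatial domain be a compact metric space, and put $R_i=\sum_j|K_{ij}|$.

**Definition (Local kernel sequence).** The sequence $\mathbf K_n$ is *local* if it satisfies four conditions.

- **(L1)** $\mathbb E[R_i\mid S_i]\le C$ almost surely, for all $i$ and all large $n$.
- **(L2)** $\sum_{i,j}|K_{ij}|\mathbb 1\{\operatorname{dist}(S_i,S_j)>\delta\}=o_p(n)$ for every $\delta>0$.
- **(L3)** $\sum_iR_i^2=o_p(n^2)$.
- **(L4)** For every nonzero $g\ge0$ in $L^1(P)$, there is $c>0$ with $\Pr\{n^{-1}\sum_ir_ig(S_i)>c\}\to1$.

The empirical covariance between the diagonal and a function $g$ is
$$
\Delta_n(g)=\frac1n\sum_i(K_{ii}-\bar K)g(S_i).
$$

**Theorem 3 (The diagonal decides consistency).** *For a local sequence and every mean alternative,*
$$
\frac1n\mathbf x^\top\mathbf B\mathbf x=\frac1n\sum_ir_if(S_i)^2+\Delta_n(w)+o_p(1), \tag{10}
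$$
*and the cutoff on this scale is $o_p(1)$. The test is consistent on $\mathcal A_2$ if and only if $\Delta_n(g)\to0$ in probability for every continuous $g$.*

*Proof.* For a square-integrable mark $Y$, let $f_Y=\mathbb E[Y\mid S]$, $w_Y=\mathbb E[Y^2\mid S]$ and
$$
\mathcal E_n(Y)=\frac1n\Big\{\mathbf y^\top\mathbf K\mathbf y-\sum_ir_if_Y(S_i)^2-\sum_iK_{ii}w_Y(S_i)\Big\}.
$$
Cauchy–Schwarz gives $|\mathbf y^\top\mathbf K\mathbf y'|^2\le(\sum_iR_iY_i^2)(\sum_iR_iY_i'^2)$, and (L1) gives $\mathbb E[R_iY_i^2]\le C\,\mathbb EY^2$. Treating the other two terms in the same way, we get
$$
\mathbb E|\mathcal E_n(Y)-\mathcal E_n(Y')|\le3C\|Y-Y'\|_2\|Y+Y'\|_2 .
$$
Every mark is an $L^2$ limit of bounded marks with continuous conditional mean. Indeed, we can approximate $f_Y$ by a continuous function, and truncate and conditionally recenter $Y-f_Y$.

For such a bounded mark, the conditional mean of $\mathcal E_n(Y)$ is
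$$
\frac1n\sum_{i\ne j}K_{ij}f_Y(S_i)\{f_Y(S_j)-f_Y(S_i)\}.
$$
This is $o_p(1)$ by uniform continuity, (L1) and (L2). The conditional variance is $O(n^{-2}\{\|\mathbf K\mathbf f_Y\|^2+\|\mathbf K\|_F^2\})=O(n^{-2}\sum_iR_i^2)$, which is $o_p(1)$ by (L3). Hence $\mathcal E_n(Y)=o_p(1)$ for every square-integrable $Y$.

By (L1), $\mathbf 1^\top\mathbf K\mathbf x$ and $\mathbf 1^\top\mathbf K\mathbf 1$ are $O_p(n)$, while $\bar K=O_p(1)$ and $\kappa=O_p(1/n)$. Also $\bar x\to0$, and both $\|\mathbf H\mathbf x\|^2/n$ and $n^{-1}\sum_iw(S_i)$ tend to $\mathbb EX^2$. Substituting into (2) proves (10). The cutoff is negligible because $\|\mathbf B\|_F^2\le\sum_iR_i^2=o_p(n^2)$.

*Sufficiency.* By (L1), the convergence $\Delta_n(g)\to0$ extends from continuous $g$ to all $g\in L^1(P)$. In particular it holds for $w$. Now (10) and (L4) give consistency.

*Necessity.* Suppose convergence fails for a continuous $g$. Since $\Delta_n(1)=0$, we may assume that $g\ge0$ and that $\Delta_n(g)\le-\eta$ with probability at least $\eta$ along a subsequence. Add Gaussian noise of variance $Lg$ to any pattern $f$. The leading terms in (10) equal $L\Delta_n(g)$ plus a tight sequence that does not depend on $L$. For large $L$, they are below $-1$ with probability at least $\eta/2$ along the subsequence. ∎

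**Lemma 2 (Rescaled kernels are local).** *Let $P$ have a bounded density $p$, either on $\mathbb T^d$ or with compact support in $\mathbb R^d$. Let $\psi$ be bounded, even and compactly supported, with $\int\psi>0$. Suppose $h\to0$ and $n^2h^d\to\infty$. The zero-diagonal matrices with $K_{ij}=\psi((S_i-S_j)/h)/(nh^d)$ form a local sequence, and*
$$
\frac1n\sum_ir_ig(S_i)\xrightarrow{p}\Big(\int\psi\Big)\int gp\,dP\qquad\text{for every }g\in L^1(P).
$$

*Proof.* The bound on $p$ gives (L1) and $\mathbb ER_i^2=O(1+1/(nh^d))$, which implies (L3). Compact support of $\psi$ gives (L2). For bounded $g$, the displayed average has the stated limiting mean, because $h^{-d}\psi(\cdot/h)*p\to(\int\psi)p$ in $L^1$. By (3), its variance is $O(n^{-1}+(n^2h^d)^{-1})$. Condition (L1) extends the limit to $L^1(P)$, and (L4) follows. ∎

### 3.2 Moran's $I$

**Corollary 4 (Exact neighborhood conditions).** *Let $P$ have a density and compact support in $\mathbb R^d$.*

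*(a) Let $N_k(i)$ be the $k=k(n)$ nearest neighbors of $i$, where $1\le k<n$, and let $W_{ij}=\mathbb 1\{j\in N_k(i)\}+\mathbb 1\{i\in N_k(j)\}$. Moran's test is consistent on $\mathcal A_2$ if and only if $k/n\to0$.*

*(b) Let $W_{ij}=\mathbb 1\{0<|S_i-S_j|\le h_n\}$, and suppose the density is bounded. Moran's test is consistent on $\mathcal A_2$ if and only if $h_n\to0$ and $n^2h_n^d\to\infty$.*

*Proof.* *Sufficiency.* The diagonal is zero, so by Theorem 3 it is enough to check locality. Part (b) follows from Lemma 2. For (a), take $\mathbf K=\mathbf W/k$. By Stone's cone argument [11], when distances are distinct a point is among the $k$ nearest neighbors of at most $C_dk$ others. Thus $1\le r_i=R_i\le1+C_d$, which gives (L1), (L3) and (L4).

Cover the support by finitely many balls of diameter $\delta$ and positive probability. If $k=o(n)$, then with probability tending to one each ball contains more than $k$ points. No edge is then longer than $\delta$, which gives (L2).

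*Necessity.* In (b), the need for $n^2h_n^d\to\infty$ follows as in Corollary 2. Suppose now that $k\ge cn$, or that $h_n\ge c$, along a subsequence. There is a ball $E$ of positive probability in which, with probability tending to one, every pair receives the largest possible weight $b$. In (b), take $E$ of diameter at most $c$. In (a), choose $E$ so that the concentric ball with three times its radius has probability below $c/2$.

The matrix $\mathbf K=\mathbf W-b(\mathbf 1\mathbf 1^\top-\mathbf I)$ gives the same $\mathbf B$ as $\mathbf W$. It has $\bar K=0$ and $\kappa\le0$, and it vanishes on pairs in $E$. Take a bounded pattern $f$ supported in $E$. Let $\mathbf b$ equal the average of the $f(S_i)$ over $S_i\in E$ at those indices, and zero elsewhere. Then $\|\mathbf b\|=O_p(1)$, and $\mathbf f-\mathbf b$ is centered and supported in $E$. By (2),
$$
(\mathbf f-\mathbf b)^\top\mathbf B(\mathbf f-\mathbf b)=\kappa\|\mathbf f-\mathbf b\|^2\le0 .
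$$
Hence $q_n(f)\le2\|\mathbf b\|\|\mathbf A\mathbf f\|+\|\mathbf b\|^2$, and (S) fails. ∎

### 3.3 The CAR kernel

Let $\mathbf W$ be a graph adjacency matrix with degrees $d_i$ and degree matrix $\mathbf D$. Put $\widetilde{\mathbf W}=\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}$, with zero rows at isolated vertices. For fixed $0<\rho<1$, the CAR kernel is
$$
\mathbf K=(\mathbf I-\rho\widetilde{\mathbf W})^{-1}=\sum_{l\ge0}\rho^l\widetilde{\mathbf W}^l .
$$
All of its eigenvalues are at least $1/(1+\rho)$.

**Theorem 4 (CAR on distance-band graphs requires uniform sampling).** *Let $P$ have a continuous density $p$ on $[0,1]^d$.*

*(a) On the distance-band graph with $nh_n^d\to\tau\in(0,\infty)$, CAR is consistent on $\mathcal A_2$ if and only if $p$ is constant. If $p$ is not constant, every pattern admits Gaussian noise with a continuous variance function under which the power tends to zero.*

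*(b) On the mutual $k$-nearest-neighbor graph with fixed $k$, CAR is consistent on $\mathcal A_2$.*

*(c) On either graph, the kernel $\mathbf K^\circ$ is consistent on $\mathcal A_2$.*

*Proof.* *A local limit.* For the nearest-neighbor graph, set $h_n=n^{-1/d}$ and $\tau=1$. Let $\zeta_i\in[0,1]$ be a function of the graph within a fixed number of steps of $i$. Let $\bar\zeta(\beta)$ be its expectation at an origin added to a Poisson process of intensity $\beta$, using radius one for the distance-band graph. We claim that, for bounded $g$,
$$
\frac1n\sum_i\zeta_ig(S_i)\xrightarrow{p}\int\bar\zeta(\tau p(s))\,g(s)\,dP(s). \tag{11}
$$
Condition on $S_1=s$ and $S_2=s'$, distinct interior points of positive density. Magnify the sample around each by $1/h_n$. On any fixed ball, the two configurations converge in total variation to independent Poisson processes of intensities $\tau p(s)$ and $\tau p(s')$. In the limit, $\zeta$ depends on finitely many neighbor lists, so it is almost surely determined by the points in a finite ball. Thus $\zeta_1$ and $\zeta_2$ converge jointly to independent limits. Dominated convergence gives the first two moments of the average and proves (11).

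*Locality.* Away from isolated vertices, $\widetilde{\mathbf W}^l=\mathbf D^{1/2}(\mathbf D^{-1}\mathbf W)^l\mathbf D^{-1/2}$. For $l\ge1$, its $i$th row sum is therefore at most $\sqrt{d_i}$, and its diagonal entries are return probabilities of simple random walk. It follows that
$$
R_i\le1+\frac{\rho}{1-\rho}\sqrt{d_i}. \tag{12}
$$
Since $\mathbb E[d_i\mid S_i]$ is bounded, (L1) and (L3) hold.

The longest edge $\eta_n$ tends to zero in probability, as in Corollary 4. The entries of row $i$ at distance greater than $\delta$ sum to at most $\rho^{\delta/\eta_n}\sqrt{d_i}/(1-\rho)$, which gives (L2).

Finally, $r_i\ge\rho\zeta_i$ for $\zeta_i=\max_j\widetilde W_{ij}$. Here $\bar\zeta(\beta)>0$ for $\beta>0$, because the origin has a neighbor with positive probability. Applying (11) to $\min(g,1)$ gives (L4). Both $\mathbf K$ and $\mathbf K^\circ$ are therefore local, and Theorem 3 proves (c).

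*The diagonal profile.* Let $\pi_l(\beta)\in[0,1]$ be the Poisson expectation of $(\widetilde{\mathbf W}^l)_{00}$, and put $G(\beta)=\sum_{l\ge0}\rho^l\pi_l(\beta)$. The series for $K_{ii}$ converges uniformly, so (11) yields
$$
\Delta_n(g)\xrightarrow{p}\operatorname{Cov}\{G(\tau p(S)),\,g(S)\}. \tag{13}
$$
Nearest-neighbor graphs are invariant under dilation, so their $G$ is constant. This proves (b). Equation (13) also proves consistency in (a) when $p$ is constant.

*Analyticity on the distance-band graph.* Let $V$ be the volume of the unit ball. For $l\ge1$, the entry $(\widetilde{\mathbf W}^l)_{00}$ is a sum over closed walks of products of inverse degrees. Group these walks by their pattern of repeated vertices.

The multivariate Mecke formula [18, Theorem 4.4] expresses an expected sum over $j$ distinct Poisson points as $\beta^j$ times an integral over $j$ added points. A group with $j<l$ distinct vertices besides the origin therefore contributes
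$$
\beta^j\int_{(\mathbb R^d)^j}e^{-\beta|U_y|}\sum_{N\ge0}\frac{\beta^N}{N!}\int_{U_y^N}F(y,y')\,dy'\,dy .
$$
Here $U_y$ is the union of the unit balls about the visited vertices, so $|U_y|\le lV$. The function $F\ge0$ is the weight of the walk when the other points in $U_y$ are $y'$, and it does not depend on $\beta$. Consequently,
$$
\pi_l(\beta)=\int\beta^Me^{-\beta a}\,\mu_l(dM,da)
$$
for a nonnegative measure $\mu_l$ on $\{0,1,\ldots\}\times[0,lV]$ that does not depend on $\beta$.

For complex $z$ with $|z|\le R$, the integrand $z^Me^{-za}$ is dominated by $e^{2RlV}R^Me^{-Ra}$, which is integrable. So $\pi_l$ extends to an entire function. Comparing with the intensity $|z|$ gives
$$
|\pi_l(z)|\le e^{lV(|z|-\operatorname{Re}z)}\pi_l(|z|)\le e^{lV(|z|-\operatorname{Re}z)} .
$$
The series for $G$ thus converges locally uniformly on $\{z:V(|z|-\operatorname{Re}z)<\log(1/\rho)\}$. This open set contains $[0,\infty)$, so $G$ is analytic there. We have $G(0)=1$, and $G(\beta)>1$ for $\beta>0$ because $\pi_2(\beta)>0$. Hence $G$ is not constant on any interval.

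*Hiding an arbitrary pattern.* If $p$ is continuous and nonconstant, its range contains an interval. Then $G(\tau p(\cdot))$ is continuous and nonconstant on $\{p>0\}$, so $\operatorname{Var}G(\tau p(S))>0$. The function
$$
g(s)=\frac1{1-\rho}-G(\tau p(s))
$$
is continuous and nonnegative. By (13), $\Delta_n(g)\to-\operatorname{Var}G(\tau p(S))$.

Given a pattern $f$, let $X=f(S)+\sqrt{Lg(S)}\,\xi$. Equations (10) and (12) give
$$
\frac1n\mathbf x^\top\mathbf B\mathbf x\le\frac1n\sum_i\Big(1+\frac{\rho\,d_i}{1-\rho}\Big)f(S_i)^2-L\operatorname{Var}G(\tau p(S))+o_p(1).
$$
By Lemma 2 and the law of large numbers, the average on the right converges to a finite constant that does not depend on $L$. For large $L$, the right side has a negative limit. The cutoff is $o_p(1)$ on this scale, so the power tends to zero. ∎

**Remark.** The graph in Theorem 4(a) satisfies Corollary 4(b). Under the alternatives just constructed, Moran's $I$ on that graph therefore rejects with probability tending to one, while CAR rejects with probability tending to zero.
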